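# The Limits of Diverse Rule Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule set is easier to interpret when its rules cover different records. Zhang and Gionis encourage this by rewarding the Jaccard distances between covers, and they obtain a 2-approximation relative to a pool of sampled rules. We ask how much diversity can be guaranteed relative to the whole rule space. Throughout, the number $k$ of rules is a constant and we assume $\mathrm P\ne\mathrm{NP}$.

Suppose that a transaction dataset has $k$ rules with average pairwise Jaccard similarity at most $s$, for a small constant $s$. We show that the best similarity a polynomial-time algorithm can guarantee is $\Theta_k(s^{1/(k-1)})$. In the worst case over $k$ it is $(2+o(1))/\ln(1/s)$ as $s\to0$.

For maximizing diversity over the frequent rules, we show that the optimal approximation ratio, in the worst case over $k$, is exactly 4. A factor of 2 is impossible already for three rules.

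The lower bounds hold when every rule has quality zero, so even an exact rule miner cannot avoid them. The upper bounds concern the diversity term alone and come from one polynomial-size candidate set.

## 1 Introduction

When several rules of a classifier apply to the same record, a reader must understand both the rules and the way their conflicts are resolved. Small overlap has therefore become a design goal in interpretable rule learning [12]. Zhang and Gionis [17] express this goal as Max-Sum diversification. They select $k$ rules to maximize a weighted sum of discriminative quality and pairwise Jaccard distances.

There are exponentially many rules, so their algorithm first samples a pool of candidates. Its 2-approximation guarantee compares the output with the best selection from that pool. They identify two sources of hardness: selecting among candidates, and mining a rule of high quality. This leaves a natural question. With a better candidate generator, could the guarantee be extended to all rules, or at least to all frequent rules?

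We show that there is a third source of hardness. Let $k$ be constant, so that selection from a pool can be done by exhaustive search. Let all rules have the same quality, so that mining is trivial. It is still hard to find rules that differ from one another.

A small example shows what is lost. Suppose that $k$ rules share one record and that each covers $w$ further records of its own. Their pairwise similarity is $1/(2w+1)$. Now suppose that we can only find rules with *nested* covers, of sizes between $1$ and $w$. Such rules can differ only in size, and for large $k$ their average similarity is at least about $2/\ln w$. We prove that, in the worst case, an efficient algorithm can do essentially no better than nested rules. We also prove that it can always do about that well.

Call the average pairwise Jaccard similarity of a rule set its *overlap*. Our contributions are the following, with $k\ge2$, $s$ and $\varepsilon$ constant.

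- We prove that it is NP-hard to distinguish datasets whose rules nearly realize a prescribed set system from datasets in which all covers are nearly nested (Proposition 1).
- When overlap $s$ is attainable, we find overlap $4s^{1/(k-1)}+\varepsilon$, while $s^{1/(k-1)}/(2k)$ is NP-hard. We also find overlap $(2+o(1))/\ln(1/s)$ for every $k$, while $2/(11+\ln(1/s))$ is NP-hard for large $k$ (Proposition 2 and Theorem 1).
- When $k$ disjoint frequent rules exist, it is NP-hard to find even two frequent rules with nonempty bodies and similarity below $1/3-\varepsilon$ (Proposition 3).
- Over frequent rules, diversity can be approximated within $4+\varepsilon$, while $4-2/\lceil k/2\rceil-\varepsilon$ is NP-hard. Over all rules with nonempty cover, the best ratio for large $k$ lies between $1.298$ and $2$ unless $\mathrm P=\mathrm{NP}$ (Proposition 4 and Theorem 2).

Section 2 reviews related work and Section 3 states the problem. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 concludes.

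## 2 Related work

**Rule sets and diverse patterns.** Lakkaraju et al. [12] penalize overlap among pre-mined frequent rules. Van Leeuwen and Knobbe [15] reduce redundancy among subgroups heuristically. Hien et al. [10] use constraint programming to mine closed patterns under a Jaccard constraint on covers. We know of no earlier approximation threshold for Jaccard diversity over the implicit space of itemsets.

**Diversification.** The 2-approximation used in [17] is due to Borodin et al. [2]. It is tight for general metrics under the planted clique conjecture. The Jaccard distance, however, is of negative type, and for such distances Cevallos et al. [5] give a polynomial-time approximation scheme that also allows a modular quality term. These algorithms need an explicit list of candidates.

**Diverse solutions in implicit spaces.** Gao et al. [8] and Hanaka et al. [9] run diversification algorithms on exponentially large solution spaces. They need a subroutine that finds a solution far from those already chosen. With an exact subroutine they obtain ratio 2 for metrics and a ratio tending to 1 for Hamming distances, respectively. Our results rule out both ratios for frequent rules, although frequent rules are easy to find.

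**Hardness for conjunctions.** Feldman [7] shows that it is NP-hard to approximate the best agreement of a monomial with labeled data within $2-\varepsilon$. This result and the hardness of red-blue set cover [4, 6] concern separating two groups of records. They are the closest predecessors of Proposition 1. We use the standard Label Cover gadget and list-decoding argument for such covering problems. Our addition is a graded amplification that forces one linear order on any constant number of groups.

**Tools.** Lemma 1 is the known computation of the magnitude of a line segment [13, 16]. The argument for Lemma 2 is in the spirit of the fingerprints of Kleitman and Winston [11]. Lemma 3 uses Broder's min-wise representation of Jaccard similarity [3].

## 3 Problem formulation

A dataset $D$ consists of $n$ records, possibly repeated. Each record is a subset of $m$ items and has a binary label. A rule consists of a *body*, which is a set of items, and a *head*, which is a label. The *cover* $D(r)$ of a rule or body $r$ is the set of records that contain the body.

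Given an integer $\theta\ge1$, a rule is *frequent* if $|D(r)|\ge\theta$. We refer to $\theta=1$ as the case of *all rules*. It excludes only empty covers, between which the Jaccard distance is undefined.

**Diversity.** Write
$$J(X,Y)=\frac{|X\cap Y|}{|X\cup Y|},\qquad d(X,Y)=1-J(X,Y).$$
The distance $d$ is a metric, and $J(X,Y)\le|X|/|Y|$. The similarity and distance of two rules are those of their covers.

The *diversity* $d(S)$ of a rule set $S$ is the sum of distances over its unordered pairs. Its *overlap* is the average similarity over these pairs. For sets of $k$ rules, maximizing diversity is the same as minimizing overlap. (The experiments in [17] use the word overlap for a different statistic, the number of records covered more than once.)

**Quality.** In [17], the quality $q(r)$ is a multiple of the KL divergence between the label distributions of $D(r)$ and $D$. We need only the fact that it vanishes when these distributions agree.

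**Problem 1 (Diverse rule set [17], with a support threshold).** Given $D$, $\theta$, $k$ and $\lambda>0$, find a set $S$ of at most $k$ frequent rules that maximizes $\sum_{r\in S}q(r)+\lambda\,d(S)$.

**Discussion.** Our reductions build unlabeled data. As a last step, replace every record by two copies with opposite labels, and double $\theta$ if $\theta>1$. This preserves the frequent rules and their distances, and it makes every quality zero. A lower bound for approximating diversity is therefore a lower bound for Problem 1, for every $\lambda>0$.

## 4 Hardness

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a relation $\pi_e\subseteq\Sigma^2$ for each edge. A labeling of the vertices satisfies $e=uv$ if the labels of $u$ and $v$ form a pair in $\pi_e$. The PCP and parallel repetition theorems [1, 14] give the following.

> For every $\gamma>0$ there is a constant-size $\Sigma$ for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a $\gamma$ fraction.

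We *lay out* a dataset on $[0,W]$ by identifying its records with consecutive intervals of equal length. We write $\mu$ for length and ignore endpoints. Jaccard similarity is the same whether we count records or measure length.

**Proposition 1.** *Fix rationals $W>c\ge0$ and $\eta>0$. Fix target sets $Y_1,\dots,Y_k$ with $[0,c]\subseteq Y_j\subseteq[0,W]$, each a finite union of intervals with rational endpoints. Consider datasets laid out on $[0,W]$ in which $[0,c]$ and the targets are unions of records, and the records in $[0,c]$ contain all items. It is NP-hard to distinguish the following cases.*

- ***Free.*** *There are distinct nonempty bodies $r_1,\dots,r_k$ with $D(r_j)\subseteq Y_j$ and $\mu(Y_j\setminus D(r_j))\le\eta$.*
- ***Nested.*** *Every body $r$ has a position $x\in[c,W]$ with $\mu(D(r)\,\triangle\,[0,x])\le\eta$.*

*Proof.* Choose an integer $T\ge\max\{2,3W/\eta\}$ such that $c$ and all endpoints of the targets are multiples of $W/T$. Take a Label Cover instance with $\gamma=T^{-4T-3}$. Add unused labels so that $T^{2T-1}$ divides $|\Sigma|$, and define the integers
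$$t_i=|\Sigma|\,T^{2i-2T-1},\qquad i=1,\dots,T.$$
Thus $t_{i+1}=T^2t_i$ and $t_T=|\Sigma|/T$.

*Construction.* There is an item $(j,e,a,b)$ for every level $j\in\{1,\dots,T\}$, edge $e=uv$ and pair $(a,b)\in\pi_e$. This item *assigns* $a$ to $u$ and $b$ to $v$. Let $P$ be the set of triples $(e',v',a')$ in which $v'$ is an endpoint of the edge $e'$ and $a'\in\Sigma$. An item *marks* such a triple if it assigns $a'$ to $v'$.

The dataset has $T$ consecutive blocks. Each block has one record for every tuple $(e_0,z_1,\dots,z_{t_T})\in E\times P^{t_T}$. In block $i$, this record lacks the item $(j,e,a,b)$ exactly when

- $j=i$ and $e=e_0$, or
- $j<i$ and the item marks one of $z_1,\dots,z_{t_i}$.

The size is polynomial because $T$ and $|\Sigma|$ are constants.

Fix a body $r$. Let $\beta_i$ be the fraction of edges that occur in its items of level $i$. Let $\rho_i$ be the fraction of $P$ marked by its items of levels below $i$. Then $\rho_i$ is nondecreasing in $i$, and the fraction of block $i$ covered by $r$ is
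$$f_i=(1-\beta_i)(1-\rho_i)^{t_i}.$$

*Satisfiable instances.* Fix a satisfying labeling and a target $Y$. For every block $i$ outside $Y$ and every edge $e$, include the item of level $i$ for $e$ that agrees with the labeling. Blocks outside $Y$ have $\beta_i=1$, so $f_i=0$. Blocks inside $Y$ have $\beta_i=0$ and $\rho_i\le1/|\Sigma|$, so $f_i\ge1-t_i/|\Sigma|\ge1-1/T$. The cover lies in $Y$ and misses length at most $W/T\le\eta$.

*Instances of value at most $\gamma$.* If all $f_i\ge1-2/T$, take $x=W$. Otherwise let $j$ be the first block with $f_j<1-2/T$. Then $(1-\rho_j)^{t_j}<1-1/T$ or $\beta_j>1/T$. We show that in both cases $f_i\le e^{-T}$ for every $i>j$.

In the first case,
$$f_i\le(1-\rho_j)^{T^2t_j}\le(1-1/T)^{T^2}\le e^{-T}.$$

In the second case, let $\Lambda_v$ be the set of labels assigned to $v$ by the level-$j$ items of $r$. Put $\ell_{uv}=(|\Lambda_u|+|\Lambda_v|)/2$. The mean of $\ell_e$ over all edges is at most $|\Sigma|\rho_i$. Its mean over the edges occurring at level $j$ is therefore at most $|\Sigma|\rho_i/\beta_j$.

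Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. An occurring edge is satisfied with probability at least $1/(|\Lambda_u||\Lambda_v|)\ge\ell_{uv}^{-2}$. By convexity,
$$\gamma\ge\frac{\beta_j^3}{(|\Sigma|\rho_i)^2}.$$
Hence $|\Sigma|\rho_i\ge T^{2T}$, and $f_i\le e^{-t_1\rho_i}\le e^{-T}$.

Let $x$ be the left endpoint of block $j$. The cover differs from $[0,x]$ in at most a $2/T$ fraction of every other block. The total difference is at most $3W/T\le\eta$.

*Final adjustments.* Give all items to the records in $[0,c]$. This adds $[0,c]$ to every cover, and both conclusions survive with $x$ replaced by $\max\{x,c\}$. Then add $k$ new items to every record, and put the $j$-th of them in $r_j$. This makes the bodies distinct and nonempty. ∎

To apply the proposition, we need to know how dissimilar nested sets can be.

**Lemma 1 ([13, 16]).** *For $x_1,\dots,x_N\in[1,W]$,*
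$$\sum_{i=1}^N\sum_{j=1}^NJ([0,x_i],[0,x_j])\ge\frac{N^2}{1+\frac12\ln W}.$$

*Proof.* With $u_i=\ln x_i$, the summand is $e^{-|u_i-u_j|}$. This kernel is positive semidefinite. Write $\langle\cdot,\cdot\rangle$ for the form it induces on measures.

Let $\nu$ be half of Lebesgue measure on $[0,\ln W]$, plus mass $1/2$ at each endpoint. Integration gives $\int e^{-|u-v|}\,d\nu(v)=1$ for every $u$ in this interval. If $\tau$ puts a unit mass at each $u_i$, then $\langle\nu,\tau\rangle=N$ and $\langle\nu,\nu\rangle=1+\frac12\ln W$. Cauchy–Schwarz gives the claimed bound on $\langle\tau,\tau\rangle$. ∎

We will also use two simple facts.

1. If $\mu(X\triangle X')\le\eta$ and $\mu(X')\ge1$, then $d(X,X')\le\eta$. Replacing two sets in this way changes their similarity by at most $2\eta$.
2. If the similarities of $k$ sets sum to at least $k^2/M$ over all ordered pairs, including the diagonal, then their overlap is at least $1/M-1/k$.

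Our first application bounds the attainable overlap.

**Proposition 2.** *Fix $k\ge2$ and a rational $s\in(0,1)$, and let $\theta=1$. It is NP-hard to distinguish datasets that have $k$ rules with pairwise similarities at most $s$ from datasets in which every $k$ rules have overlap greater than*
$$\frac{s^{1/(k-1)}}{2k}.$$
*If $k\ge(11+\ln(1/s))^2$, the same holds with the bound*
$$\frac{2}{11+\ln(1/s)}.$$

*Proof.* Let $w=1/s$, and let $\eta\le1/2$ be sufficiently small.

*First bound.* Apply Proposition 1 with $c=1$ and $W=1+kw$. Split $[1,W]$ into $k$ intervals of length $w$, and let $Y_j$ consist of $[0,1]$ and the $j$-th interval. In the free case, the pairwise similarities are at most $1/(1+2w-2\eta)\le s$.

In the nested case, sort the positions of any $k$ rules as $x_1\le\dots\le x_k$. The ratios $x_i/x_{i+1}$ have product at least $1/W$, so their sum is at least $(k-1)W^{-1/(k-1)}$. Moreover $W\le(k+1)/s\le3^{k-1}/s$. The overlap is thus at least $\frac{2}{3k}s^{1/(k-1)}-2\eta$, which suffices.

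*Second bound.* Here the length of the chain must not depend on $k$. Apply Proposition 1 with $c=1$, $W=2w$ and the single target $[0,1]\cup[w,2w]$. Call $[0,w]$ the *trunk* and $[w,2w]$ the *petal*.

We now *clone* the dataset. Make $k$ copies of the petal and $k$ versions of every item. A trunk record gets all versions of its items. A record in the $j$-th petal gets only their $j$-th versions. Records keep their lengths.

For a new body $r$, let $\bar r$ be the old body obtained by forgetting versions. On the trunk, $r$ and $\bar r$ have the same cover. If $r$ is nonempty, its cover meets at most one petal, and there it is contained in the copy of the cover of $\bar r$.

In the free case, take the $k$ versions of the promised body. Their pairwise similarities are again at most $1/(1+2w-2\eta)\le s$.

In the nested case, divide any $k$ rules into three groups, of sizes $k_1,k_2,k_3$.

1. The body is empty. These rules have similarity 1 with each other.
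2. The body is nonempty and $\bar r$ has position $x\le w$. Replace the cover by $[0,x]$.
3. The body is nonempty and $\bar r$ has position $x>w$. Add the whole trunk to the cover. Any two resulting sets share the trunk and have a union of length at most $3w$, so their similarity is at least $1/3$.

Each replacement changes length at most $\eta$. Discard the pairs from different groups. By Lemma 1 and Cauchy–Schwarz, the similarities of the resulting sets sum over all ordered pairs to at least
$$k_1^2+\frac{k_2^2}{1+\frac12\ln w}+\frac{k_3^2}{3}\ \ge\ \frac{k^2}{5+\frac12\ln w}.$$
The overlap is therefore at least $2/(10+\ln w)-1/k-2\eta$. For $k\ge(11+\ln w)^2$ and small $\eta$, this exceeds $2/(11+\ln w)$. ∎

With a support threshold, even perfectly disjoint rules can be hidden.

**Proposition 3.** *Fix $k\ge2$ and $\varepsilon>0$. Given $D$ and $\theta$, it is NP-hard to distinguish the case that $k$ frequent rules have pairwise disjoint covers from the case that every two frequent rules with nonempty bodies have similarity at least $1/3-\varepsilon$.*

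*Proof.* Apply Proposition 1 with $c=0$, $W=2$, the single target $[1,2]$ and a small $\eta\le\varepsilon/2$. Clone the dataset with trunk $[0,1]$. Choose $\theta$ so that a cover is frequent exactly when its length is at least $1-\eta$. The free case gives $k$ disjoint frequent covers.

In the nested case, let $r$ be a nonempty frequent body. Then $\bar r$ covers length at least $1-\eta$, so its position is at least $1-2\eta$. Hence $r$ misses at most $3\eta$ of the trunk. Two such bodies have similarity at least $(1-6\eta)/3$. ∎

We turn to approximation ratios.

**Proposition 4.** *Fix $\varepsilon>0$. It is NP-hard to approximate the maximum diversity of $k$ frequent rules within*

1. *$4-2/\lceil k/2\rceil-\varepsilon$, for every fixed $k\ge2$, when $\theta$ is part of the input;*
2. *$4-\varepsilon$, when $\theta=\lceil\sigma n\rceil$ for any fixed rational $\sigma\in(0,1)$ and $k$ is a sufficiently large constant;*
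3. *$1.298$, when $\theta=1$ and $k$ is a sufficiently large constant.*

*Proof.* (1) Take $c=0$, $W=1$, a small rational $\alpha\le1/k$ and $\eta=\alpha^2$. Let the targets be the complements of $k$ disjoint intervals of length $\alpha$. Set the support threshold at length $1-\alpha-\eta$. In the free case, the promised rules are frequent and have pairwise distances at least $2\alpha-2\eta$. Their diversity is at least $k(k-1)(\alpha-\eta)$.

In the nested case, every frequent rule has its position in $[1-\alpha-2\eta,1]$. Two such rules have distance at most $(|x_i-x_j|+2\eta)/(1-\alpha-\eta)$. A point of the line separates at most $\lfloor k^2/4\rfloor$ pairs of positions. The diversity is therefore at most
$$\frac{\lfloor k^2/4\rfloor(\alpha+2\eta)+k^2\eta}{1-\alpha-\eta}.\tag{1}$$
As $\alpha\to0$, the ratio between the two cases tends to $k(k-1)/\lfloor k^2/4\rfloor=4-2/\lceil k/2\rceil$.

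(2) Fix a small $\alpha$ with $1-\alpha-\alpha^2\ge\sigma$, independently of $k$. Repeat the construction with targets that are independent events of probability $1-\alpha$ in $[0,1]$. These can be built from $2^k$ rational intervals. The free case now has pairwise distances at least $2\alpha(1-\alpha)-2\eta=2\alpha-4\eta$.

Append records with no items, one at a time, until $\lceil\sigma n\rceil=\theta$. Only the cover of the empty body changes. At most two rules have that body, so bound (1) increases by at most $2k$. The ratio tends to 4 if we first let $k\to\infty$ and then $\alpha\to0$.

(3) Take $c=1$ and $W=36$. Let each target consist of $[0,1]$ and one of $k$ independent events of probability $1/7$ in $[1,36]$. Each target has length 6. Two targets have intersection $12/7$ and union $72/7$, so their distance is $5/6$.

The average distance in the free case is at least $5/6-2\eta$. By Lemma 1, in the nested case it is at most $1-1/(1+\ln6)+1/k+2\eta$. The ratio tends to $\frac56(1+1/\ln6)>1.298$. ∎

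The instances with $\theta=1$ have records that contain every item, which does not happen in a one-hot encoded table. The results with a support threshold do extend to such tables. Turn each item into an attribute, and encode its absence by a value unique to the record. These new values are infrequent, so the frequent rules and their covers are unchanged.

## 5 Algorithm

The lower bounds suggest that chains of nested rules are the natural candidates. Algorithm 1 grows one chain from every short body.

> **Algorithm 1: Chain candidates**
>
> **Input:** dataset $D$, threshold $\theta$, budget $k$, depth $g\ge k$.
>
> 1. Let $C$ contain the item set of every record.
> 2. For every body $p$ with $|p|\le g$:
>    - Sort the items $i\notin p$ by decreasing $|D(p\cup\{i\})|$.
>    - For $l=0,\dots,m-|p|$, add to $C$ the body $p_l$ consisting of $p$ and the first $l$ items.
> 3. Remove the infrequent bodies from $C$.
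> 4. Return $k$ distinct rules with bodies in $C$ and maximum diversity.

We have $|C|\le n+(m+1)^{g+1}$, so the running time is polynomial for fixed $k$ and $g$. If there are fewer than $k$ frequent rules, all their bodies lie in $C$ and we return them all. From now on we assume there are at least $k$.

Call a body *short* if it has at most $g$ items, and *long* otherwise. All short frequent bodies lie in $C$. Call a set of records *$\eta$-available* if $C$ contains $k$ different bodies whose covers are within distance $\eta$ of it.

Availability lets us keep the selected rules distinct. Consider a list of $k$ sets. Suppose that some are covers of distinct rules with bodies in $C$, and that the others are $\eta$-available. Keep the former rules, and give each remaining set a nearby body that has not yet been used. This *realizes* the list by $k$ distinct rules and changes every pairwise distance by at most $2\eta$.

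The next lemma says that a long rule lies between the ends of a chain that shrinks gradually, unless diverse rules are easy to find anyway.

**Lemma 2.** *Let $\delta\in(0,1)$, let $h\ge1$ be an integer, and let $g\ge k(h+1)$. At least one of the following holds.*

**(A)** *$C$ contains $k$ bodies with pairwise similarities at most $(1-\delta)^h$.*

**(B)** *Every long frequent body $r$ has covers $A\supseteq D(r)\supseteq B$ with the following property. For each real $x>0$ with $|B|\le x\le|A|$, there is a cover $X(x)\subseteq A$ such that*
$$x\le|X(x)|\le x+\delta|A|.$$
*If $|X(x)|\ge\theta$, then $X(x)$ is $(k\delta|A|/x)$-available. Moreover $X(|A|)=A$, and $X(|B|)=B$ if $B$ is nonempty.*

*Proof.* Let $r$ be long and frequent. Start with $p=\emptyset$. While some $i\in r$ satisfies $|D(p\cup\{i\})|<(1-\delta)|D(p)|$, add it to $p$.

Suppose that this lasts $kh$ steps. The bodies obtained after $h,2h,\dots,kh$ steps are short and frequent. Their covers shrink by a factor of at least $(1-\delta)^{-h}$ each time, which gives (A).

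Otherwise the process stops with $|p|<kh$. Put $A=D(p)$. Call an item outside $p$ *light* if at most $\delta|A|$ records of $A$ lack it. All items of $r\setminus p$ are light, and the light items come first in the order used by the algorithm.

Let $N$ be the number of light items. Put $X_l=D(p_l)$ for $l\le N$, and $B=X_N$. Then $B\subseteq D(r)$, and each step of the chain removes at most $\delta|A|$ records. Define $X(x)$ as the last $X_l$ of size at least $x$. All claims except availability follow.

Suppose that $X_l=X(x)$ has size at least $\theta$. If $l\ge k-1$, the $k$ bodies $p_{l-k+1},\dots,p_l$ lie in $C$, and their covers are within distance $k\delta|A|/x$ of $X_l$. If $l<k-1$, use the bodies $p\cup\{i\}$ for $k$ different items $i\in r\setminus p$. They are short and frequent. Their covers are within distance $\delta$ of $A$, and hence within $k\delta$ of $X_l$. ∎

In the proofs below, $r_1,\dots,r_k$ is an optimal rule set and $H_i=D(r_i)$. In case (B), we write $A_i$, $B_i$ and $X_i(x)$ for the sets belonging to a long $r_i$. For a short $r_i$, we put $A_i=B_i=H_i$.

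**Theorem 1.** *Fix $k\ge2$, $s\in(0,1)$ and $\varepsilon\in(0,1)$, and let $\theta=1$. Define $L>0$ by $Le^L=1/s$. For a sufficiently large constant $g$, whenever some $k$ rules have overlap at most $s$, Algorithm 1 returns $k$ rules with overlap at most*
$$\min\Big\{\frac2L,\ 4s^{1/(k-1)}\Big\}+\varepsilon.$$

*Proof.* Let $\eta=\varepsilon/3$. For each of the two bounds we will choose a constant $\zeta\in(0,1)$. Apply Lemma 2 with $\delta=\eta\zeta/k$ and with $h$ such that $(1-\delta)^h\le\eta$.

Case (A) gives overlap at most $\eta$, so assume (B). For a long $r_i$ and $\max\{|B_i|,\zeta|A_i|\}\le x\le|A_i|$, the set $X_i(x)$ is $\eta$-available and has size in $[x,(1+\eta)x]$. It suffices to find a realizable list whose overlap is at most the desired bound plus $\eta$.

*First bound.* Take $\zeta=e^{-L}$. Suppose that $|B_i|<\zeta|A_i|$ for some $i$, so that $r_i$ is long. Use the list
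$$Z_l=X_i\big(\zeta^{l/(k-1)}|A_i|\big),\qquad l=0,\dots,k-1.\tag{2}$$
For $l<l'$ we have $J(Z_l,Z_{l'})\le\zeta^{(l'-l)/(k-1)}+\eta$. Also
$$\sum_{l<l'}e^{-(l'-l)L/(k-1)}\le\frac{k-1}{e^{L/(k-1)}-1}\le\frac{(k-1)^2}{L}.$$
The overlap of the list is therefore at most $2/L+\eta$.

Otherwise $|B_i|\ge\zeta|A_i|\ge\zeta|H_i|$ for all $i$, and the list $B_1,\dots,B_k$ is realizable. Since $B_i\subseteq H_i$,
$$J(B_i,B_j)\le\frac{|H_i\cap H_j|}{\zeta\max\{|H_i|,|H_j|\}}\le\frac2\zeta J(H_i,H_j).$$
This list has overlap at most $2se^L=2/L$.

*Second bound.* Put $b=(k^2s)^{1/(k-1)}$. Since $k\le2^{k-1}$, we have $b\le4s^{1/(k-1)}$. We may assume $b<1$, and we take $\zeta=b^{k-1}=k^2s$.

If some $|B_i|<\zeta|A_i|$, list (2) has pairwise similarities at most $b+\eta$. Otherwise $B_1,\dots,B_k$ is realizable, and we are done unless $J(B_i,B_j)>b$ for some $i\ne j$.

Take such a pair, with $|H_i|\ge|H_j|$. The optimum has overlap at most $s$, so $J(H_i,H_j)\le k^2s/2$. Hence
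$$b|B_i|<|B_i\cap B_j|\le|H_i\cap H_j|\le k^2s\,|H_i|\le b^{k-1}|A_i|.$$
Thus $|B_i|<b^{k-2}|A_i|$. In particular $r_i$ is long, and the sets $X_i(b^l|A_i|)$ for $l=0,\dots,k-2$ are $\eta$-available.

For the last set, use a record of $B_i\cap B_j$ as a body. This body lies in $C$. Its cover is contained in $B_i\cap B_j$, because both sets are covers, so it has size at most $b^{k-1}|A_i|$. Comparing sizes shows that these $k$ sets have pairwise similarities at most $(1+\eta)b\le b+\eta$. ∎

As $s\to0$, we have $L=(1-o(1))\ln(1/s)$. Theorem 1 therefore matches Proposition 2 in the exponent $1/(k-1)$ for each fixed $k$, and in the leading constant 2 for large $k$.

For approximation ratios, we replace each optimal rule by a random end of a segment of its chain. This requires two inequalities.

**Lemma 3.** *Let $Z\subseteq A$ and $Z'\subseteq A'$ be nonempty. Choose $R\in\{A,Z\}$ and $R'\in\{A',Z'\}$ by independent fair coins. Then*
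$$\mathbb E\,d(R,R')\ge\tfrac14\big(d(A,A')+d(A,Z)+d(A',Z')\big).\tag{3}$$
*If $Z\subseteq H\subseteq A$ and $Z'\subseteq H'\subseteq A'$, then also*
$$\mathbb E\,d(R,R')\ge\tfrac12\,d(H,H').\tag{4}$$

*Proof.* Rank the records uniformly at random. The distance between two sets is the probability that their smallest ranks differ [3]. Let $a,z,a',z'$ be the smallest ranks in $A,Z,A',Z'$, so that $a\le z$ and $a'\le z'$.

Inequality (3) follows by taking expectations in
$$[a\ne z']+[z\ne a']+[z\ne z']\ \ge\ [a\ne z]+[a'\ne z'].$$
If $z=z'$, the two sides are equal. If $z<z'$, then $a<z'$, so the left side is at least 2. The case $z'<z$ is symmetric.

For (4), suppose that the smallest ranks in $H$ and $H'$ differ. They lie in $[a,z]$ and $[a',z']$, so $a,a',z,z'$ are not all equal. A nonconstant cyclic sequence changes value at least twice. Hence at least two of the four pairs $(a,a')$, $(a',z)$, $(z,z')$, $(z',a)$ are unequal. Taking expectations gives (4). ∎

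**Theorem 2.** *Fix $k\ge2$ and $\varepsilon>0$. For a sufficiently large constant $g$ and every $\theta$, Algorithm 1 approximates the maximum diversity of $k$ frequent rules within $4+\varepsilon$. For $\theta=1$, it does so within $2+\varepsilon$.*

*Proof.* Let $\Delta\le1$ be the average distance in the optimum. We may assume $\Delta>0$. Fix a small $\xi>0$, and apply Lemma 2 with
$$\delta=\xi^2\Delta/k,\qquad h=\lceil k/\xi^2\rceil.$$
The required depth $g$ does not depend on $\Delta$.

Case (A) gives pairwise distances at least $1-e^{-\Delta}\ge\Delta/2$, so assume (B). Every $X_i(x)$ of size at least $\theta$ with $x\ge\xi|A_i|$ is $\xi\Delta$-available. Realizing a list therefore costs at most $2\xi\Delta$ per pair.

*Arbitrary $\theta$.* For a long $r_i$, let $Z_i=X_i(\max\{|H_i|,\xi|A_i|\})$. Both $A_i$ and $Z_i$ have size at least $\theta$ and are $\xi\Delta$-available. For a short $r_i$, let $Z_i=H_i$. In both cases,
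$$d(A_i,Z_i)\ge\min\{d(A_i,H_i),1-\xi\}-\delta\ge(1-\xi)\,d(A_i,H_i)-\delta.$$

Choose each $R_i\in\{A_i,Z_i\}$ by an independent fair coin. By (3) and the triangle inequality along $H_i,A_i,A_j,H_j$,
$$\mathbb E\,d(R_i,R_j)\ge\frac{1-\xi}{4}\,d(H_i,H_j)-\frac\delta2.$$
Some outcome has at least the expected diversity. After realization, its average distance is at least $(1/4-3\xi)\Delta$.

*The case $\theta=1$.* Suppose that $|B_i|<\xi|A_i|$ for some $i$. Then $A_i$ and $X_i(\xi|A_i|)$ are $\xi\Delta$-available and have distance at least $1-2\xi$. Choosing all $k$ sets from these two by fair coins gives expected average distance at least $1/2-\xi$.

Otherwise, choose each $R_i\in\{A_i,B_i\}$ by a fair coin. Every outcome is realizable, and by (4) the expected average distance is at least $\Delta/2$.

In either case, some realized outcome has average distance at least $(1/2-3\xi)\Delta$. Taking $\xi$ small enough proves both claims. ∎

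## 6 Conclusion

The diversity term of a rule set is hard to optimize even when mining and selection are both easy. For constant $k$, and unless $\mathrm P=\mathrm{NP}$, an attainable overlap of $s$ can only be turned into $\Theta_k(s^{1/(k-1)})$, or $(2+o(1))/\ln(1/s)$ in the worst case over $k$. Restricting attention to frequent rules, a common way to tame the search space, makes the best ratio worse: it rises from at most 2 to exactly 4 in the worst case over $k$.

These are worst-case results. The hard datasets are large and artificial, and Algorithm 1 serves to establish tightness and is not meant for practical use. We have not determined the exact ratio over all rules, which lies between $1.298$ and $2$ for large $k$. It also remains open whether the upper bounds can be attained in time polynomial in $k$.
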